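# Half a Dimension More: Minimax Regret of Action Zooming in Time-Homogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many actions, time-homogeneous dynamics make the horizon $H$ free, apart from logarithms and the scale of the return. We show that this fails for zooming over continuous actions, and we determine the price. Consider time-homogeneous MDPs with a fixed number $S\ge2$ of states, actions in $[0,1]^d$, a $Q^\star$ that is 1-Lipschitz in the action, and action zooming dimension at most $z$, with a large enough constant independent of $H$. For $z\ge\frac12$, the minimax regret over $K$ episodes is, up to logarithmic factors,

$$HK\min\Big\{(H/K)^{\frac1{z+2}},\ K^{-\frac1{z^\star+2}}\Big\},\qquad z^\star=\min\{d,\ z+\tfrac12\}.$$

Long horizons therefore add half a dimension, whatever the fixed number of states. For $0<z<\frac12$ the lower bound holds with $z^\star=(z+\sqrt{z^2+4z})/2$, and we match it when $S=2$. The same instances bound from below the number of distinct actions that a learner must try.

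## 1 Introduction

Adaptive discretization replaces the dimension $d$ of the action space by a zooming dimension $z$, which measures only the near-optimal actions. In their analysis of ZoomQ, Iyadomi et al. consider a time-homogeneous MDP with $S$ states and one action partition per state. Their regret bound has leading term $\tilde O\big(H(SH^2)^{1/(z+2)}K^{(z+1)/(z+2)}\big)$.

A natural target for improvement is $\tilde O\big(HS^{1/(z+2)}K^{(z+1)/(z+2)}\big)$. Samples from all stages can be pooled, and with $A$ actions pooling gives leading term $\tilde O(H\sqrt{SAK})$ (Zhang et al., 2021). Substituting $A=\varepsilon^{-z}$ and adding a discretization error $\varepsilon HK$ yields the target.

We prove that it is unattainable for every $0<z<d$. Iyadomi et al. observe in their Remark 12 that $z$ does not control the union of the near-optimal sets over states. A similar union arises over *stages*, and there no choice of partition avoids it. A learner with many steps left pays to avoid risk, and one with few steps left does not. The near-optimal set thus drifts during an episode, although the dynamics never change. Time is one-dimensional, so one might expect the drift to cost a full dimension. It costs at most half, because the optimal value is nearly convex in the number of steps left.

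**Contributions.**

- **Lower bound.** For all $S,H\ge2$, $K\ge S$ and $0<z\le d$, we bound the regret of every learner from below (Theorem 3). We also bound the regret of learners limited to a budget of distinct actions (Proposition 5).
- **Upper bound.** For fixed $S$, a zooming learner matches both bounds up to logarithms whenever $z\ge\frac12$ or $S=2$ (Theorem 4).

**Related Work.** *Zooming.* The zooming dimension is due to Kleinberg et al. (2019). Cao and Krishnamurthy (2020) and Sinclair et al. (2023) prove zooming bounds for episodic RL with factors of $H^{5/2}$ or more in the model-free case. The latter compare with a lower bound $HK^{(z+1)/(z+2)}$, which is the bandit rate scaled by $H$. We know of no stronger earlier lower bound for time-homogeneous zooming.

*The horizon in tabular RL.* Stage-dependent dynamics cost an extra $\sqrt H$ (Domingues et al., 2021). Time-homogeneous dynamics cost no power of $H$ once returns are normalized (Zhang et al., 2021; Li et al., 2021; Zhou et al., 2026). Closest in mechanism is Chen (2026), who encodes a context in the remaining time and gains a factor $\sqrt{\ln\ln\ln S}$ over $\sqrt{SAK}$. Guo et al. (2026) show that time acts as one full dimension when the model itself varies with time in a Lipschitz way.

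*Techniques.* Our instances extend the two-state example of Jaksch et al. (2010). The exponent $\frac12$ is the classical one for polygonal approximation of convex curves (Dudley, 1974). We use the total-variance argument of Azar et al. (2017) and the separation of variances from counts of Lee and Oh (2025). Charging large-gap cells to the regret itself follows the clipping idea (Simchowitz and Jamieson, 2019; Dann et al., 2021). In Lemma 9, the lag allows for the periodicity of value iteration (Schweitzer and Federgruen, 1977), and the potential resembles those of Braverman et al. (2014) and Zhou et al. (2026).

## 2 Preliminaries

**Markov Decision Processes (MDPs).** There are $S$ states, and $\mathcal A=[0,1]^d$ carries the $\ell_\infty$ metric. The kernel $P$ and the deterministic reward $r\in[0,1]$ do not depend on the stage. We index stages by the number $n\in[H]$ of *steps left*:

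$$V_0=0,\qquad Q_n=r+PV_{n-1},\qquad V_n(s)=\max_aQ_n(s,a),\qquad \Delta_n=V_n-Q_n .$$

Induction gives $0\le V_n-V_{n-1}\le1$. The regret $\mathrm{Reg}(K)$ is the sum over $K$ episodes of $V_H(\text{initial state})$ minus the return. Its expectation equals the expected sum of the gaps $\Delta_n$ of all plays.

**Assumption 1 (Action-Lipschitz $Q^\star$).** *Each $Q_n(s,\cdot)$ is 1-Lipschitz.*

In particular, all gaps are at most 1.

**Zooming dimension on the action space.** Fix $0<z\le d$ and $c\ge1$.

**Assumption 2 (Action zooming).** *For all $n\in[H]$, $s$ and $\rho\in(0,1]$, the set $\{a:\Delta_n(s,a)\le\rho\}$ is covered by at most $c\rho^{-z}$ sets of diameter at most $\rho$.*

Iyadomi et al. use the larger set $\{\Delta_n\le(4H+6)\rho\}$. At $\rho=1/(4H+6)$ that set is all of $\mathcal A$, so their constant is necessarily $\Omega(H^{d-z})$. We drop the factor $4H+6$ so that all dependence on $H$ is visible. Their condition implies ours up to a factor depending on $d$, and ours implies theirs with constant $O(cH^{d-z})$.

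Let $\mathfrak R(S,H,K)$ be the minimax expected regret. The infimum is over all randomized, history-dependent learners. The supremum is over MDPs satisfying Assumptions 1 and 2 and over sequences of initial states.

**The effective dimension.** Put

$$\gamma=\min\Big\{1,\frac{z+\sqrt{z^2+4z}}2\Big\},\qquad z^\star=\min\Big\{d,\ z+\frac\gamma{1+\gamma}\Big\},\qquad \nu=z^\star-z .$$

For $z\ge\frac12$ we have $\gamma=1$ and $z^\star=\min\{d,z+\frac12\}$. For $z\le\frac12$ we have $z=\gamma^2/(1+\gamma)$ and $z^\star=\gamma$. Finally, let

$$N(\varepsilon)=\min\{H\varepsilon^{-z},\varepsilon^{-z^\star}\},\qquad \varepsilon_K=\min\Big\{(H/K)^{\frac1{z+2}},K^{-\frac1{z^\star+2}}\Big\}.\tag{1}$$

Then $K\varepsilon_K^2=N(\varepsilon_K)\ge1$.

## 3 The Hard Instances and the Algorithm

### 3.1 Two states and a drifting optimum

Fix $\varepsilon\in(0,1]$ and $\eta\in(0,\frac1{16}]$.

**Boxes.** Let $z_1=\max\{\min\{z,\frac12\},z-d+1\}$. Choose $z_2,\dots,z_d\in[0,1]$ with $\sum_{i=1}^dz_i=z$, and put $\ell_i=\varepsilon^{1-z_i}$. We have

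$$\frac{\gamma^2}{1+\gamma}\le z_1,\qquad \nu\le\frac\gamma{1+\gamma},\qquad \nu\le\gamma(1-z_1).\tag{2}$$

Indeed, for $z\ge\frac12$ we have $1-z_1=\nu\le\frac12$. For $z<\frac12$ we have $z_1=z$ and $(1+\gamma)(1-z)=1+\gamma-\gamma^2\ge1$.

Let $m$ be the largest power of two that is at most $\min\{H,\varepsilon^{-\nu}\}$, and let $\delta=m^{-1/\gamma}$. By (2), $\ell_1\le\delta$. Starting from $[0,1]$, replace every interval by its two end pieces of relative length $2^{-1/\gamma}$, and do so $\log_2m$ times. This leaves $m$ intervals of length $\delta$, with left endpoints $0=x_0<\dots<x_{m-1}$. For $\gamma=1$ they form a uniform grid. Define

$$B_j=[x_j,x_j+\ell_1/2]\times\prod_{i\ge2}[0,\ell_i],$$

and let $\mathrm{dist}(a)$ be the distance from $a$ to $\bigcup_jB_j$.

**Lines.** Let $y_0=0$ and $y_j-y_{j-1}=(x_j-x_{j-1})j/m$. Put

$$L_j(t)=x_jt-y_j,\qquad L^\star=\max_jL_j,\qquad G_j=L^\star-L_j .$$

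Line $j$ is highest on $[j/m,(j+1)/m]$. Let $X(a)$ and $Y(a)$ be the continuous functions of $a_1$ that equal $x_j$ and $y_j$ on $B_j$, are linear between consecutive boxes, and are constant after the last box. Both take values in $[0,1]$ and are 2-Lipschitz.

**Tents.** Let $w=\eta\varepsilon$. Each $B_j$ contains $A+1$ disjoint open cubes of radius $w$, where $A\ge\varepsilon^{-z}/(16\eta)$. Call their centers $b_{j,0},\dots,b_{j,A}$. For $u\in[A]^m$ put

$$\Phi_0(a)=\sum_j\big(w-\|a-b_{j,0}\|\big)_+,\qquad \Phi_u(a)=\sum_j\big(w-\|a-b_{j,u_j}\|\big)_+ .$$

We call cube $u_j$ the *hidden cube* of box $j$.

**Dynamics.** The MDP $\mathcal M_u$ starts in a *live* state. There the reward and the probability of moving to the *dead* state are

$$r(a)=\frac58+\frac1{10}\Big(\frac{\Phi_0(a)}{16}-Y(a)-\mathrm{dist}(a)\Big),\qquad p_u(a)=\frac1H\Big(\frac14-\frac{X(a)+\Phi_u(a)}{10}\Big).$$

The dead state is absorbing and has reward $(1-\|a\|)/8$. Rewards lie in $[0,1]$, and $p_u\in[\frac1{8H},\frac1{4H}]$. Only $u$ is unknown to the learner.

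### 3.2 The learner, and when it splits

The learner takes $\varepsilon=\varepsilon_K$. It sets $\iota=\log_2(2HK)$, $\beta=c_3\iota$ and $\Lambda=20\beta H/\varepsilon$, where $c_3\ge1$ is large in terms of $S$ and $d$.

Each state keeps one partition of $\mathcal A$ into dyadic cubes, shared by all stages and initially trivial. A cell $C$ has side $\ell_C$ and center $a_C$, and only centers are played. Let $n_C$ count the plays of $C$ in earlier episodes, and let $\hat P_C$ be their empirical next-state law. Put

$$\mathcal P_C=\{P':\mathrm h^2(P',\hat P_C)\le\beta/n_C\},\qquad \mathrm h^2(P',P'')=\sum_{s}\Big(\sqrt{P'(s)}-\sqrt{P''(s)}\Big)^2 .$$

Before each episode the learner computes $\bar V_0=0$ and

$$\bar V_n(s)=\min\Big\{H,\ \max_{C\text{ at }s}\Big[r(s,a_C)+\ell_C+\max_{P'\in\mathcal P_C}P'\bar V_{n-1}\Big]\Big\}.$$

The bracket is $+\infty$ when $n_C=0$. The learner plays a cell that maximizes the bracket. After the episode, every cell with $\ell_C>\varepsilon$ and $n_C\ge\Lambda/\ell_C$ is replaced by its $2^d$ children, which start with no data.

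## 4 Theoretical guarantees

There are constants $c_0,c_1>0$, depending only on $d$ and $z$, for which the following hold.

**Theorem 3 (Lower bound).** *Let $0<z\le d$, $c\ge c_0$, $S,H\ge2$ and $K\ge S$. Then*

$$\mathfrak R(S,H,K)\ \ge\ c_1HK\min\Big\{\Big(\frac{SH}K\Big)^{\frac1{z+2}},\Big(\frac SK\Big)^{\frac1{z^\star+2}}\Big\}.$$

*This holds even if the learner is given the reward function.*

**Theorem 4 (Matching upper bound).** *Fix $S,d,z,c$, and suppose that $z\ge\frac12$ or $S=2$. Under Assumptions 1 and 2, the learner of Section 3.2 has expected regret $\tilde O(HK\varepsilon_K)$ and creates $\tilde O(K\varepsilon_K^2)$ cells in expectation. If $S\ge3$ and $z<\frac12$, the same holds with $z^\star$ replaced by $z+\frac12$ in (1).*

Here $\tilde O$ hides a constant depending on $S,d,z,c$, and a power of $\iota$ depending only on $d$.

**Proposition 5 (Necessary budget).** *Let $0<z\le d$, $c\ge c_0$, $S,H\ge2$ and $K,N_{\rm tot}\ge1$. Suppose that on every MDP of the class a learner plays at most $N_{\rm tot}$ distinct points of $\mathcal A$ in expectation. Then on some MDP of the class its expected regret is at least*

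$$c_1HK\min\big\{(H/N_{\rm tot})^{1/z},\ N_{\rm tot}^{-1/z^\star}\big\}.$$

So in the cases where Theorem 4 is tight, its cell count is also necessary for its regret, up to logarithms.

**Proof sketch.** In $\mathcal M_u$, the value of staying alive is about $Ht$, where $t$ grows with the number of steps left. Box $j$ is best when $t\approx j/m$. Neighboring lines differ only to second order, so for $z\ge\frac12$ as many as $\varepsilon^{-1/2}$ boxes can each be needed at some stage. Each box poses a separate search among $\varepsilon^{-z}$ cubes, yet any single stage sees few boxes. For $z<\frac12$ the path of the optimum must itself be thin, which is why it runs along a Cantor set.

For the upper bound, we show that gaps at $\tilde O(\varepsilon^{-1/2})$ *anchor* stages control the gaps at all stages, on average along any policy. Only cells that are near-optimal at an anchor can then be split without the regret paying for them. Appendices A and B contain the full proofs.

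**Comparisons.** Let $z<d$ and $K\ge SH^{(z^\star+2)/\nu}$. Theorem 3 then reads

$$\Omega\big(H(SH)^{1/(z+2)}K^{(z+1)/(z+2)}\big).$$

This is the leading term of Iyadomi et al. divided by $H^{1/(z+2)}$, so their powers of $S$ and $K$ cannot be lowered. For fixed $S$, Theorem 4 saves exactly that power of $H$. It also needs no horizon factor in the near-optimal set and has no separate first-visit term.

For smaller $K$ the exponent itself changes. If $S$ is fixed and $\frac12\le z\le d-\frac12$, the minimax regret is $\tilde\Theta(HK^{(2z+3)/(2z+5)})$ for all $S\le K\le H^{2z+5}$. Take $d=1$ and $z=\frac12$, the zooming dimension of a quadratic peak. The rate is then $HK^{2/3}$, the same as with no zooming assumption, until $K$ reaches $H^6$.

## 5 Conclusion

Time-homogeneous dynamics let a learner share samples across stages, but they do not keep the near-optimal actions in place. For a fixed number of states and $z\ge\frac12$, the drift costs a factor $\min\{H,\varepsilon^{-1/2},\varepsilon^{z-d}\}$ in the number of actions that must be learned to accuracy $\varepsilon$.

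**Limitations.** For $S\ge3$ and $z<\frac12$, we only place the long-horizon dimension between $\gamma$ and $z+\frac12$. The constant in Theorem 4 grows superexponentially in $S$, so the bounds match only for fixed $S$. The learner is model-based, is told $z$ and $K$, and is analyzed in expectation.

**Future work.** The remaining questions are the exponent for $S\ge3$ and $z<\frac12$, and the joint rate when $S$ grows with $H$.

## References

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.

T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020.

Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.

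T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

C. Dann, T. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

K. Guo, V. Iverson, S. Wijetunga, and W. Chang. Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127, 2026.

T. Iyadomi, L. Xu, K. Nguyen, R. Parada, W. Chang, and S. Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

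R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *J. ACM*, 2019.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.

P. J. Schweitzer and A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.*, 1977.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. *Oper. Res.*, 2023.

Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

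## A Proofs of Theorem 3 and Proposition 5

Implied constants in this appendix depend only on $d$ and $z$, and not on $\eta$.

### A.1 Setup and notation

Let $t_n=(V_{n-1}(\text{live})-V_{n-1}(\text{dead}))/H$. At the live state,

$$Q_n(a)=V_{n-1}(\text{live})+\tfrac58-\tfrac{t_n}4+\tfrac1{10}f_{t_n}(a),\qquad f_t=tX-Y-\mathrm{dist}+\tfrac{\Phi_0}{16}+t\Phi_u .$$

At every action, $tX-Y$ is a convex combination of values $L_j(t)$, and the tents have disjoint supports. So for $t\in[0,1)$,

$$\max f_t=L^\star(t)+w\max\{t,\tfrac1{16}\}\in[0,2].$$

Since $V_n(\text{dead})=n/8$, induction gives

$$t_1=0,\qquad \tfrac1{4H}\le t_{n+1}-t_n\le\tfrac1H .\tag{3}$$

The sequence $(t_n)$ does not depend on $u$, and $t_n\in[0,1)$ for $n\le H$. With $t=t_n$, the gap at the live state is

$$10\Delta_n=\big[L^\star(t)-(tX-Y)\big]+\mathrm{dist}+\big[w\max\{t,\tfrac1{16}\}-\tfrac{\Phi_0}{16}-t\Phi_u\big].\tag{4}$$

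All three terms are nonnegative, and on $B_j$ the first equals $G_j(t)$.

### A.2 Few boxes are near-optimal at one stage

**Lemma 6.** *If $t\in[0,1)$ and $G_j(t)\le\rho$, then $|j-mt|\lesssim1+m\rho^{\gamma/(1+\gamma)}$.*

*Proof.* Consecutive points $x_j$ are at least $\delta$ apart. An aligned block of $2^b$ indices comes from one interval of length $(2^b/m)^{1/\gamma}$, and its points span that length minus $\delta$. Any $2^{b+1}$ consecutive indices contain such a block. Hence $|x_i-x_j|\gtrsim(|i-j|/m)^{1/\gamma}$ for all $i,j$.

Let $i=\lfloor mt\rfloor$ and $e=\lfloor|i-j|/2\rfloor$. We may assume $e\ge1$. If $j>i$, then

$$G_j(t)=\sum_{l=i+1}^j(x_l-x_{l-1})(l/m-t).$$

All terms are nonnegative, and the last $e$ have $l/m-t\ge e/m$. Thus $G_j(t)\ge(x_j-x_{j-e})e/m\gtrsim(e/m)^{1+1/\gamma}$. If $j<i$, use the first $e$ terms of $\sum_{l=j+1}^i(x_l-x_{l-1})(t-l/m)$ in the same way. □

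**Lemma 7.** *Each $\mathcal M_u$ satisfies Assumption 1, and satisfies Assumption 2 with a constant $O(\eta^{-d})$.*

*Proof.* Both claims are immediate at the dead state, where the gap is $\|a\|/8$. At the live state, $f_t$ is 6-Lipschitz, which gives Assumption 1. For Assumption 2, suppose $\Delta_n(a)\le\rho$, so that each term of (4) is at most $10\rho$.

*Scales $\rho\ge\varepsilon$.* The action $a$ lies within $10\rho$ of some $B_j$. Since $tX-Y$ is 4-Lipschitz, $G_j(t)\le50\rho$. By Lemma 6, $j$ belongs to a range of $J\lesssim1+m\rho^{\gamma/(1+\gamma)}$ consecutive indices. We claim that the first sides of these boxes are covered by $O(\rho^{-z_1})$ intervals of length $\rho$.

- If $\rho\ge\delta$, use aligned blocks with $2^b\le m\rho^\gamma<2^{b+1}$. Each fits in one interval. Their number is at most $2+J/2^b\lesssim\rho^{-\gamma^2/(1+\gamma)}\le\rho^{-z_1}$.
- If $\rho<\delta$, then $J(1+\ell_1/\rho)$ intervals suffice. From $m<\rho^{-\gamma}$ we get $J\lesssim\rho^{-z_1}$. From $m\le\varepsilon^{-\nu}$ and (2) we get $J\lesssim(\rho/\varepsilon)^\nu\le(\rho/\varepsilon)^{1-z_1}$. Hence $J\ell_1/\rho\lesssim\rho^{-z_1}$ as well.

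Axis $i\ge2$ needs at most $1+\ell_i/\rho\le2\rho^{-z_i}$ intervals. Taking products and thickening by $10\rho$ gives $O(\rho^{-z})$ cubes of side $\rho$.

*Scales $w/320\le\rho<\varepsilon$.* Subdivide the cover at scale $\varepsilon$. This gives $O(\eta^{-d}\varepsilon^{-z})\le O(\eta^{-d}\rho^{-z})$ cubes.

*Scales $\rho<w/320$.* The third term of (4) is below $w/32$. So $a$ lies under a tent, with center $b$ and coefficient $\lambda\in\{t,\frac1{16}\}$, such that $\lambda\ge\frac1{32}$ and $\lambda\|a-b\|\le10\rho$. Thus $\|a-b\|\le320\rho$. The box of this tent has $G_j(t)\le\varepsilon$. Since $m\varepsilon^{\gamma/(1+\gamma)}\le1$, Lemma 6 leaves $O(1)$ such boxes, and $O(1)$ cubes of side $\rho$ suffice. □

### A.3 Good plays

Let $\mathcal N_j=\{n\in[H]:G_j(t_n)\le w\}$. Lemma 6, (3) and $m\le H$ give $|\mathcal N_j|\le c_2H/m$, where $c_2\ge1$ is independent of $\eta$. Call a play *good for box $j$* if it is made at the live state, in the hidden cube of box $j$, at a stage in $\mathcal N_j$. Over $K$ episodes, each box has at most

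$$T:=c_2HK/m$$

good plays. From now on, $u$ is uniform on $[A]^m$.

**Lemma 8.** *If the expected number of good plays is at most $HK/8$, then the expected regret is at least $\eta\varepsilon HK/1280$.*

*Proof.* If $n\ge H/2+1$, then $t_n\ge\frac18$. At such a stage, a live play that is not good has gap at least $w/160$. Indeed, outside the hidden cubes the third term of (4) is at least $w/16$, and inside one the first term exceeds $w$.

There are $\lfloor H/2\rfloor\ge H/3$ such stages. At each of them the learner is alive with probability at least $\frac34$. So in expectation at least $HK/4-HK/8$ plays have gap at least $w/160$. □

In the next two proofs, fix a box $j$ and the coordinates of $u$ other than $u_j$. Let $\mathbb P_i$ be the law of the interaction when $u_j=i$. Let $\mathbb P_\circ$ be its law when the hidden tent of box $j$ is removed. We choose $\eta$ small in terms of $c_2$, and Lemma 7 then determines $c_0$.

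### A.4 Proof of Proposition 5

Take $\varepsilon=\min\{(H/N_{\rm tot})^{1/z},N_{\rm tot}^{-1/z^\star}\}$, so that $N_{\rm tot}=N(\varepsilon)\le2m\varepsilon^{-z}$. Any states beyond the first two are unreachable copies of the dead state.

Let $U=\lceil32c_2\varepsilon^{-z}\rceil$. Call a box heavy if more than $U$ distinct actions are played in it at the live state. The expected number of heavy boxes is at most $N_{\rm tot}/U\le m/(16c_2)$. They contribute at most $HK/16$ good plays in expectation.

Any other box has a good play only if its hidden cube contains one of the first $U$ distinct actions played there. The laws $\mathbb P_i$ and $\mathbb P_\circ$ agree until cube $i$ is first played. Averaged over $i$, this event therefore has probability at most $U/A\le1024c_2\eta$. These boxes contribute at most $mT\cdot1024c_2\eta\le HK/16$ good plays in expectation, for small $\eta$. Lemma 8 completes the proof. □

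### A.5 Proof of Theorem 3

**Step 1: truncation.** First let $S=2$ and $K\ge1$, and take $\varepsilon=\varepsilon_K$. Let $U=\lceil16c_2HK/m\rceil\le32c_2HK/m$. On every trajectory, at most $m/(16c_2)$ boxes receive more than $U$ live plays. They contribute at most $HK/16$ good plays. It remains to count good plays among the first $U$ live plays of each box.

**Step 2: change of measure.** Among the first $U$ live plays in box $j$, let $N_i$ count those in cube $i$. Let $T_i$ count those in cube $i$ at a stage in $\mathcal N_j$. Then $\sum_iN_i\le U$ and $\sum_iT_i\le T$.

Stop the interaction after these $U$ plays. A live play in cube $i$ contributes at most

$$\frac{(w/10H)^2}{p_u(1-p_u)}\le\frac{w^2}H$$

to $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_i)$, and other plays contribute nothing. The chain rule gives $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_i)\le(w^2/H)\,\mathbb E_\circ N_i$ for the stopped laws. By the inequalities of Pinsker and Jensen,

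$$\frac1A\sum_i\mathbb E_iT_i\le T\Big(\frac1A+\sqrt{\frac{w^2U}{2HA}}\Big)\le T\Big(16\eta+\sqrt{512c_2\eta^3}\Big).$$

The last step uses $mA\ge N(\varepsilon)/(32\eta)=K\varepsilon^2/(32\eta)$. For small $\eta$, the sum over the $m$ boxes is at most $HK/16$. Lemma 8 now gives expected regret $\Omega(HK\varepsilon_K)$.

**Step 3: more states.** Use $S-1$ live states with independent vectors $u$, and one common dead state. Let $K'=\lfloor K/(S-1)\rfloor$ and $\varepsilon=\varepsilon_{K'}$, and start $K'$ episodes at each live state. Episodes at other live states can be simulated with independent randomness, so Steps 1 and 2 apply to each live state separately. Leftover episodes have nonnegative expected regret. The total is $\Omega((S-1)HK'\varepsilon_{K'})$, which is the stated bound. □

## B Proof of Theorem 4

Implied constants may now depend on $S,d,z,c$.

### B.1 Near-convexity in the horizon

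Write $\partial_uV_n=V_{n+u}-2V_n+V_{n-u}$, and let $q=S!$.

**Lemma 9.** *There is a constant $c_S$, depending only on $S$, such that $\partial_qV_n(s)\ge-c_S/n$ for all $s$ and all $q\le n\le H-q$.*

*Proof.* Let $\omega_n=\max_s(-\partial_qV_n(s))_+\le q$. Let $P_n$ be the transition matrix of an optimal decision rule with $n$ steps left. That rule is also available at stage $n+u$. So for $|u|\le q<n$,

$$V_{n+u}-V_n\ge P_n(V_{n-1+u}-V_{n-1}).\tag{5}$$

Adding the cases $u=\pm q$ shows that $\omega_n$ is nonincreasing.

Fix $n\ge2q$ with $\omega_n>0$, and put $\omega'=\omega_{\lceil n/2\rceil}$. Run the optimal policy for $\lfloor n/2\rfloor$ steps from a state $x_0$ attaining $\omega_n$. Let $x_t$ be the state after $t$ steps, and let $\mu_t$ be its law. By (5), each process

$$X^u_t=V_{n-t+u}(x_t)-V_{n-t}(x_t),\qquad|u|\le q,$$

is a supermartingale with values in an interval of length $q$.

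*Likely states move little.* Fix $u$ and drop it from the notation. Let $\kappa_t=X_t-\mathbb E[X_{t+1}\mid x_t]\ge0$, so that $\sum_t\mathbb E\kappa_t\le q$. Let primes denote an independent copy of the trajectory, and condition on $(x_t,x'_t)$.

- If $x_t\ne x_t'$, Jensen's inequality gives $\mathbb E|X_{t+1}-X'_{t+1}|\ge|X_t-X'_t|-\kappa_t-\kappa'_t$.
- If $x_t=x'_t$, averaging over the primed step gives $\mathbb E|X_{t+1}-X'_{t+1}|\ge\mathbb E|X_{t+1}-X_t|-\kappa'_t$.

The potential $\mathbb E|X_t-X'_t|\in[0,q]$ therefore increases at each step by at least $\mathbb E[\mu_t(x_t)|X_{t+1}-X_t|]-2\mathbb E\kappa_t$. Summing over $t$ and $u$ gives

$$\sum_{|u|\le q}\sum_t\mathbb E\big[\mu_t(x_t)\,|X^u_{t+1}-X^u_t|\big]\le3q(2q+1).\tag{6}$$

*A repeated state forces movement.* Suppose $x_{t-j}=x_t=x$ with $1\le j\le S$. Put $k=n-t$ and $D(i)=V_{i+j}(x)-V_i(x)$. Then $X^u_{t-j}-X^u_t=D(k+u)-D(k)$. Since $j$ divides $q$,

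$$\partial_qV_k(x)=\sum_{i=0}^{q/j-1}\big[D(k+ij)-D(k+ij-q)\big].$$

The shifts $ij$ and $ij-q$ are distinct and lie in $[-q,q]$. Hence

$$|\partial_qV_k(x)|\le\sum_{|u|\le q}|X^u_{t-j}-X^u_t| .\tag{7}$$

*Combining the two.* The process $Z_t=-X^q_t-X^{-q}_t=-\partial_qV_{n-t}(x_t)$ is a submartingale with $Z_0=\omega_n$ and $Z_t\le\omega'$. The run contains at least $n/(4S)$ disjoint windows of $S$ transitions. In one window, let $\tau$ be the first time that a state of the window repeats. Optional stopping gives $\mathbb EZ_\tau\ge\omega_n$, so

$$\Pr(Z_\tau\ge\omega_n/2)\ge\omega_n/(2\omega').$$

This event is determined by the $S+1$ states in the window. Some state sequence in the event therefore has probability at least $p=\omega_n/(2\omega'S^{S+1})$, and along it $\mu_t(x_t)\ge p$. By (7), the window contributes at least $p^2\omega_n/2$ to (6).

Summing over windows gives $n\omega_n^3\le c'\omega'^2$, where $c'$ depends only on $S$. Put $c_S=\max\{2q^2,4c'\}$. The bound $n\omega_n\le c_S$ is immediate for $n<2q$. For $n\ge2q$, induction gives $\omega'\le2c_S/n$, and so $(n\omega_n)^3\le4c'c_S^2\le c_S^3$. □

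### B.2 Anchor stages

For $\mathcal T\subseteq[H]$, let $\Gamma(s,a)=\min_{n\in\mathcal T}\Delta_n(s,a)$. A possibly random set $\mathcal T$ is an *anchor set* if every policy and initial state, chosen independently of $\mathcal T$, satisfy

$$\mathbb E\sum_n\Gamma(s_n,a_n)\le3\iota\,\mathbb E\sum_n\Delta_n(s_n,a_n)+\varepsilon H.\tag{8}$$

Here $(s_n,a_n)$ is the play with $n$ steps left. The set $[H]$ is always an anchor set. The learner never uses $\mathcal T$.

**Lemma 10.** *There is an anchor set whose size is always $\tilde O(\varepsilon^{-1/2})$.*

*Proof.* For each $s$, the sum $\sum_{n=q}^{H-q}\partial_qV_n(s)$ telescopes and is at most $q^2$. By Lemma 9, $\sum_n\|\partial_qV_n\|_\infty\le B$ for some $1\le B\lesssim\iota$. Since $\partial_{kq}V_n=\sum_{|i|<k}(k-|i|)\partial_qV_{n+iq}$, we get

$$\sum_{n=kq}^{H-kq}\|\partial_{kq}V_n\|_\infty\le k^2B.\tag{9}$$

Fix a policy, and let $R_\pi=\mathbb E\sum_n\Delta_n(s_n,a_n)$. Because $P$ and $r$ do not depend on the stage, shifted gaps also telescope:

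$$\mathbb E\sum_{n_1<n\le n_0}\Delta_{n+u}(s_n,a_n)=\mathbb E\Big[V_{n_0+u}(s_{n_0})-V_{n_1+u}(s_{n_1})-\sum_{n_1<n\le n_0}r(s_n,a_n)\Big].$$

Add this identity for $u$ and $-u$, and subtract it twice for $0$. Gaps are nonnegative, so

$$\mathbb E\sum_{n_1<n\le n_0}\Delta_{n+u}(s_n,a_n)\le2R_\pi+\|\partial_uV_{n_0}\|_\infty+\|\partial_uV_{n_1}\|_\infty .\tag{10}$$

For $\ell=1,2,4,\dots$, let $I_\ell=\{n:2\ell<\min\{n,H+1-n\}\le4\ell\}$. This set is empty unless $\ell\le H/4$. Put $J=1+\lfloor\ell\sqrt{\varepsilon/B}/q\rfloor$ and take $u=kq$ with $0\le k<J$, so that $u\le\ell$. Average (10) over $n_1\in(\ell,2\ell]$ and $n_0\in(H-2\ell,H-\ell]$. By (9),

$$\mathbb E\sum_{n\in I_\ell}\Delta_{n+kq}(s_n,a_n)\le2R_\pi+2k^2B/\ell\le2R_\pi+2\varepsilon\ell .$$

Draw a residue $j$ modulo $J$ uniformly. Let $\mathcal T_\ell$ consist of the integers $n'\in I_\ell+[0,\ell]$ with $\lfloor n'/q\rfloor\equiv j \pmod J$. Its size is $O(q+\ell/J)=O(\sqrt{B/\varepsilon})$. For each $n\in I_\ell$, exactly one $k\in\{0,\dots,J-1\}$ has $n+kq\in\mathcal T_\ell$, and this $k$ is uniform.

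Let $\mathcal T$ be the union of the sets $\mathcal T_\ell$, together with the first two and last two stages. The plays in $I_\ell$ contribute at most $2R_\pi+2\varepsilon\ell$ to the left side of (8). The plays at the four extra stages contribute at most $R_\pi$. Summing over $\ell$ proves (8). □

**Lemma 11.** *If $S=2$ and $z<\frac12$, there is an anchor set of size $O(\varepsilon^{-\nu})$.*

*Proof.* If $V_{n-1}(1)-V_{n-1}(2)$ is constant in $n$, one stage suffices. Otherwise, rescale it affinely to $t_n\in[0,1]$ with both endpoints attained. Fix a state. Up to a term that does not depend on $a$, we have $Q_n(a)=f(a)+t_ng(a)$. Both $f$ and $f+g$ are 1-Lipschitz, so $g$ is 2-Lipschitz. Choose an optimal action $a_n^\star$ that depends only on $t_n$. Then $g_n=g(a^\star_n)$ is nondecreasing in $t_n$.

Let $m(\rho)$ be the least size of a set $\mathcal T$ with $\min_{n'\in\mathcal T}\Delta_{n'}(a)\le\Delta_n(a)+\rho$ for all $n$ and $a$. Note that $m(1)=1$. We claim that for $\rho,\delta\in(0,1]$,

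$$m(\rho)\le2c\,\delta^{-z}m(\delta)+2\lceil\delta/\rho\rceil.\tag{11}$$

Every $a^\star_n$ is $\delta$-optimal at one of $m(\delta)$ stages. By Assumption 2, the values $g_n$ therefore lie in at most $c\delta^{-z}m(\delta)$ disjoint intervals of length at most $2\delta$. Cut $[0,1]$ into $\lceil\delta/\rho\rceil$ equal pieces. Group the stages by the interval containing $g_n$ and the piece containing $t_n$. By monotonicity, there are at most $c\delta^{-z}m(\delta)+\lceil\delta/\rho\rceil$ groups.

From each group keep the two stages with extreme values $t_-\le t_+$, and write $\Delta_\pm$ and $g_\pm$ for their gaps and slopes. Let $F(t)=\max_a(f+tg)$. For a stage of the group, write $t_n=\lambda t_-+(1-\lambda)t_+$. The inequalities $F(t_\pm)\le F(t_n)+g_\pm(t_\pm-t_n)$ give

$$\lambda\Delta_-(a)+(1-\lambda)\Delta_+(a)\le\Delta_n(a)+\lambda(1-\lambda)(t_+-t_-)(g_+-g_-)\le\Delta_n(a)+\rho .$$

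This proves (11).

Choose $\theta\ge2$ with $2c\theta^{-\gamma}\le\frac12$, and let $c''=2c+4\theta^2$. We show $m(\rho)\le c''\rho^{-\nu}$ by induction on $\lceil\log_2(1/\rho)\rceil$. Put $\delta=\theta\rho^{1/(1+\gamma)}\ge2\rho$.

- If $\delta>1$, then $\rho>\theta^{-2}$, and (11) with 1 in place of $\delta$ gives $m(\rho)\le c''$.
- If $\delta\le1$, use $z+\nu=\gamma$ and $\nu=\gamma/(1+\gamma)$. Then (11) gives $m(\rho)\le(c''/2+4\theta)\rho^{-\nu}\le c''\rho^{-\nu}$.

Take $\rho=\varepsilon$ and unite the sets of the two states. □

### B.3 Proof of Theorem 4

Let $R$ be the expected regret, and let $M$ be the number of cells ever created.

**Step 1: optimism.** The empirical law of $n$ independent samples from $P$ on $S$ points satisfies $\Pr(\mathrm{KL}(\hat P\|P)>x)\le(n+1)^Se^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Also $\mathrm h^2\le\mathrm{KL}$. There are $O(\varepsilon^{-d})\le O(K^{d/2})$ possible cells. So for large $c_3$, with probability at least $1-1/K$, every set $\mathcal P_C$ always contains the true law $P_C$.

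Consider an episode at whose start this holds. Applying Assumption 1 to the cell that contains an optimal action gives $\bar V_n\ge V_n$ by induction.

For $P'\in\mathcal P_C$ we have $\mathrm h^2:=\mathrm h^2(P',P_C)\le4\beta/n_C$. Write $P'-P_C=2\sqrt{P_C}(\sqrt{P'}-\sqrt{P_C})+(\sqrt{P'}-\sqrt{P_C})^2$. For any $f\in[0,H]^S$, centering $f$ and applying Cauchy–Schwarz gives

$$(P'-P_C)f\le2\mathrm h\sqrt{\mathrm{Var}_{P_C}f}+H\mathrm h^2\le\frac\varepsilon{4H}\mathrm{Var}_{P_C}f+\frac\Lambda{n_C}.\tag{12}$$

**Step 2: one episode.** Number the steps forward by $h$, and write $v_h=\bar V_{H+1-h}$. At step $h$, let $C_h$ be the cell played, $\ell_h$ its side and $r_h$ the reward. Put

$$b_h=\Lambda/n_{C_h},\qquad\sigma_h^2=\mathrm{Var}_{P_{C_h}}v_{h+1},\qquad e_h=v_h(s_h)-r_h-P_{C_h}v_{h+1}.$$

By (12), $e_h\le\ell_h+b_h+\varepsilon\sigma_h^2/(4H)$.

Let $\tau$ be the first $h$ with $b_1+\dots+b_h>H$, or $H+1$ if there is none. The event $\{h<\tau\}$ is determined before the $h$th transition. Let $W=\mathbb E\sum_{h<\tau}\sigma_h^2$. Telescope $v_h(s_h)^2$ and use $v_h(s_h)^2-(P_{C_h}v_{h+1})^2\le2H(r_h+e_h)_+$. This gives

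$$W\le H^2+2H\Big(3H+\frac{\varepsilon W}{4H}\Big),\qquad\text{so}\qquad W\le14H^2 .$$

Next, $v_1(s_1)=\mathbb E[\sum_{h<\tau}(r_h+e_h)+v_\tau(s_\tau)]$. Both $\sum_{h<\tau}b_h$ and $v_\tau(s_\tau)$ are at most $\min\{H,\sum_hb_h\}$. By optimism, the expected regret of the episode is at most

$$\tfrac72\varepsilon H+\mathbb E\Big[\sum_h\ell_h+2\min\Big\{H,\sum_hb_h\Big\}\Big].$$

**Step 3: summing over episodes.** A cell with $\ell_C>\varepsilon$ is played at most $\Lambda/\ell_C+H$ times, and $H\le\Lambda$. So the sides of all plays sum to at most $\varepsilon HK+2\Lambda M$.

A cell played $x\ge1$ times in an episode contributes at most $\Lambda\min\{1,x/n_C\}$ to the minimum above. Since $\min\{1,y\}\le\log_2(1+y)$, its contributions over all episodes total at most $\Lambda\iota$. Failure of the confidence sets costs at most $H\le\varepsilon HK$. Therefore

$$R\le6\varepsilon HK+4\Lambda\iota\,\mathbb EM.\tag{13}$$

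**Step 4: counting cells.** Take an anchor set $\mathcal T$, independent of the run, whose size is always at most $m$. Put $D=2^d\cdot24\iota^2$. Call a cell $C$ at state $s$ *near* if $\Gamma(s,a_C)\le D\ell_C$, and *far* otherwise.

Apply Assumption 2 at scale $\min\{1,D\ell\}$. For each state and each anchor, at most $c\ell^{-z}(D+1)^d$ dyadic cubes of side $\ell$ have a center with gap at most $D\ell$. There are also only $\ell^{-d}$ such cubes in all. Summing over dyadic $\ell>\varepsilon$, the number of near cells that are split is at most

$$M_0=\tilde O\big(\min\{m\varepsilon^{-z},\varepsilon^{-d}\}\big).$$

A far cell that is split was played at least $\Lambda/\ell_C$ times. It therefore contributes at least $D\Lambda$ to the sum of $\Gamma$ over all plays. Applying (8) to each episode gives

$$\mathbb EM\le S+2^d\Big(M_0+\frac{3\iota R+\varepsilon HK}{D\Lambda}\Big).\tag{14}$$

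**Step 5: collecting.** Substitute (14) into (13). The coefficient of $R$ on the right is $\frac12$, so

$$R=\tilde O\Big(\varepsilon HK+\frac H\varepsilon\min\{m\varepsilon^{-z},\varepsilon^{-d}\}\Big).$$

Use the smallest anchor set among $[H]$ and those of Lemmas 10 and 11. The minimum is then $\tilde O(N(\varepsilon))$, with $z+\frac12$ in place of $z^\star$ when $S\ge3$ and $z<\frac12$. Since $N(\varepsilon)=K\varepsilon^2$, we obtain $R=\tilde O(HK\varepsilon)$. Finally, (14) gives $\mathbb EM=\tilde O(K\varepsilon^2)$. □
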